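# Constant-time reversibility tests and dynamic completed PDAGs for Markov chains on Markov equivalence classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Jia and Yu proved that the reversibility conditions **iu**₃, **id**₃ and **dd**₂ of their Markov chain can be checked by local searches, without building the resulting completed PDAG of an operator. We strengthen this theorem in two ways. First, we give closed forms for the three conditions. On $p$ vertices at most $4p$ valid operators violate them, and after linear preprocessing each test takes constant time. Second, we determine any edge of the resulting completed PDAG, after any sequence of valid operators, in deterministic amortized time $O(k\log^3p)$ per operator or query. Here $k$ is the largest in-degree, and deletions are specified with their cliques. This result also covers the operators of greedy equivalence search, for which the best previous bound was linear in the size of the whole graph, and it is optimal up to the logarithmic factors. The paper has three parts: preliminary results, the new criteria and algorithms, and the proofs.

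**Contents**

1. Preliminary results
2. Examples, criteria and algorithms
3. Proofs

## 1. Preliminary results

This section recalls two results of Chickering [5, 6] and the operators of He, Jia and Yu [10]. We begin with notation.

Let $\mathcal C$ be a completed PDAG on $V=\{1,\dots,p\}$ with $n$ edges. Write $\Pi_x$ for the parents of $x$ in $\mathcal C$ and $N_x$ for its undirected neighbors. Put $N_{xy}=N_x\cap N_y$ and $\Omega_{x,y}=\Pi_x\cap N_y$. For a DAG $\mathcal D$ in the class of $\mathcal C$, let $P(v)$ be the parent set of $v$ in $\mathcal D$, and let $F(v)=P(v)\cup\{v\}$. Cliques may be empty.

We use the following standard facts [3, 4, 20].

- Two DAGs are equivalent if and only if their skeletons and v-structures agree.
- The graph $\mathcal C$ has no partially directed cycle, and its chain components are chordal.
- An edge between $u$ and $v$ is undirected if and only if $\Pi_u=\Pi_v$.
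- The DAGs of the class are obtained by orienting the chain components independently, without cycles or v-structures. Any ordered clique of a component can be put first.

In particular, $P(v)\setminus\Pi_v$ is a clique in $N_v$. One DAG of the class can be found in time $O(p+n)$ [19].

A vertex $h\in A$ is the *head* of a set $A$ if $A\subseteq F(h)$. A head is the last vertex of $A$ in every topological order, so it is unique. The existence of a head is the property recorded by the characteristic imset [12]. Define

$$
\kappa(A)=\begin{cases}\Pi_h,&\text{if $A$ has a head $h$ and }\Pi_h\subseteq A,\\ A,&\text{otherwise.}\end{cases}
$$

The first case occurs exactly when $A=K\cup Q$, where $Q$ is a nonempty undirected clique of $\mathcal C$ whose vertices have parent set $K$ in $\mathcal C$. Then $\kappa(A)=K$. Thus $\kappa$ depends only on $\mathcal C$. A closely related condition appears in Studený's legal merging of components [18].

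The next lemma restates the correctness of Chickering's algorithm for labeling edges.

**Lemma 1** (Chickering [5]). *For every vertex $v$, $\Pi_v=\kappa(P(v))$. In particular, $\Pi_v$ is determined by the parent sets in $\mathcal D$ of $v$ and its ancestors.*

The six types of operators in [10] insert or delete an undirected edge (InsertU, DeleteU), insert or delete a directed edge (InsertD, DeleteD), or pass between $x-z-y$ and the v-structure $x\to z\leftarrow y$ (MakeV, RemoveV). Making this change in $\mathcal C$ gives the *modified graph*. The *resulting completed PDAG* $\mathcal C'$ has the skeleton and v-structures of the modified graph. An operator is *valid* if the modified graph has a consistent extension and the modified edges occur in $\mathcal C'$.

**Lemma 2** (Chickering [6]). *The following conditions characterize validity.*

- *InsertU $x-y$: $\Pi_x=\Pi_y$, and every undirected path from $x$ to $y$ meets $N_{xy}$.*
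- *DeleteU $x-y$: $N_{xy}$ is a clique.*
- *InsertD $x\to y$: $\Pi_x\ne\Pi_y$, the set $\Omega_{x,y}$ is a clique, and every partially directed path from $y$ to $x$ meets it.*
- *DeleteD $x\to y$: $N_y$ is a clique.*
- *MakeV $x\to z\leftarrow y$: every undirected path from $x$ to $y$ meets $N_{xy}$.*

As in [10], RemoveV $x\to z\leftarrow y$ is admitted when $\Pi_x=\Pi_y$, $\Pi_z=\Pi_x\cup N_{xy}\cup\{x,y\}$, and every undirected path from $x$ to $y$ meets $N_{xy}$. For this type, "valid" will mean "admitted".

To obtain a reversible chain, Definition 9 of [10] imposes three further conditions.

- **iu**₃, for InsertU $x-y$: the edges $x\to u$ and $y\to u$ occur in $\mathcal C'$ for every common child $u$ of $x$ and $y$ in $\mathcal C$.
- **id**₃, for InsertD $x\to y$: the edge $y\to u$ occurs in $\mathcal C'$ for every such $u$.
- **dd**₂, for DeleteD $x\to y$: the edge $v\to y$ occurs in $\mathcal C'$ for every $v\in\Pi_y\setminus(\Pi_x\cup\{x\})$.

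Following Hauser and Bühlmann [9], we describe a change of one edge by a triple. Let $Q$ be a clique in $N_y$, and take a DAG of the class with $P(y)=\Pi_y\cup Q$. The *move* $(x,y,Q)$ deletes $x\to y$ if $x\in P(y)$. It inserts $x\to y$ if $x$ and $y$ are nonadjacent and no cycle arises. The moves are exactly the valid Insert and Delete operators of greedy equivalence search (GES) [7, 9].

**Lemma 3.** *The existence of a move and its resulting class do not depend on the chosen DAG. Every valid operator is equivalent to one move or two successive moves, as follows.*

| Operator | Moves |
|---|---|
| InsertU $x-y$ | $(x,y,N_{xy})$ |
| DeleteU $x-y$ | $(x,y,N_{xy}\cup\{x\})$ |
| InsertD $x\to y$ | $(x,y,\Omega_{x,y})$ |
| DeleteD $x\to y$ | $(x,y,N_y)$ |
| MakeV $x\to z\leftarrow y$ | $(z,y,N_{xy})$, then $(y,z,(N_{xy}\setminus\{z\})\cup\{x\})$ |
| RemoveV $x\to z\leftarrow y$ | $(y,z,\emptyset)$, then $(z,y,N_{xy})$ |

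All sets in the table refer to $\mathcal C$. This lemma is largely implicit in [6, 7, 9]; a proof is included in Subsection 3.1.

## 2. Examples, criteria and algorithms

This section contains (1) three examples, (2) closed forms for **iu**₃, **id**₃ and **dd**₂, and (3) four algorithms that maintain the whole completed PDAG. Running times refer to a random access machine with words of $\Theta(\log p)$ bits.

### 2.1. Examples

**Example 1.** This example shows how a violation can be read from parent sets. The graph of Example 3 in [11] has edges $x-y$, $y-z$, $y-u$, and $\Pi_v=\{y,z,u\}$. InsertU $z-u$ turns $\Pi_v$ into an undirected clique without parents. DeleteD $z\to v$ leaves $v$ with such a clique, namely $\{y,u\}$. In both cases Lemma 1 makes the edges at $v$ undirected, so **iu**₃ and **dd**₂ fail.

**Example 2.** This example distinguishes two versions of **dd**₂. Let $\mathcal C$ have edges $a\to x$, $v\to x$, $v\to y$ and $x\to y$. For DeleteD $x\to y$, condition **dd**₂ of [10] holds vacuously, although $v\to y$ becomes undirected. Algorithm 1.1.3, as printed in [11], examines all remaining parents of $y$ and rejects this operator. Theorem 1 below identifies exactly which parents are lost, so it covers both versions.

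**Example 3.** This example shows that the effect of an operator need not be local. Take a v-structure $a\to x\leftarrow b$ and a disjoint undirected path $y_1-\dots-y_m$. InsertD $x\to y_1$ directs the entire path. If we delete this edge and apply InsertD $x\to y_m$, the entire path is directed the other way. Any method that stores every edge orientation explicitly, for $\mathcal C$ or for one DAG of its class, therefore needs $\Omega(p)$ amortized time per operator. This holds even though all in-degrees are at most two.

### 2.2. Three criteria to check iu₃, id₃ and dd₂ in constant time

The three algorithms in Theorem 1 of [11] run through the common children of $x$ and $y$, or the parents of $y$. For each one they search adjacency sets for a strongly protecting configuration. This work is repeated for each of up to order $p^2$ operators. The following theorem removes these searches.

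In part (iv), tables indexed by pairs of vertices have constant access time. One can use lazily initialized arrays [1, Exercise 2.12], or hashing for linear space and expected time bounds.

**Theorem 1** (Closed forms for the three conditions). *Let $\mathcal C$ be a completed PDAG with $p$ vertices and $n$ edges.*

*(i) A valid InsertU $x-y$ violates **iu**₃ if and only if some vertex $u$ satisfies*
$$\Pi_x\cup\{x,y\}\subseteq\Pi_u\subseteq\Pi_x\cup N_{xy}\cup\{x,y\}.$$

*(ii) For a valid InsertD $x\to y$, put $A=\Pi_y\cup\Omega_{x,y}\cup\{x\}$. The operator violates **id**₃ if and only if some vertex $u$ satisfies*
$$\kappa(A)\cup\{y\}\subseteq\Pi_u\subseteq A\cup\{y\}.$$

*(iii) For a valid DeleteD $x\to y$, put $A=\Pi_y\setminus\{x\}$. The set of $v\in A$ for which $v\to y$ becomes undirected is empty if $N_y\ne\emptyset$, and equals $A\setminus\kappa(A)$ otherwise. Thus **dd**₂ fails if and only if $N_y=\emptyset$ and $A\setminus\kappa(A)\not\subseteq\Pi_x$.*

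*(iv) At most $4p$ valid operators violate one of these conditions. After $O(p+n)$ preprocessing, the condition for any valid operator can be decided in time $O(1)$. For InsertD the test takes as input the size of the clique $\Omega_{x,y}$ from the validity check.*

### 2.3. Four algorithms to maintain the completed PDAG

Theorem 1 of [11] concerns a few edges next to one operator, and it assumes that the current completed PDAG is available. Computing the next completed PDAG by the method of [6, 8] is charged $O(pn)$ time in [11]. Auvray and Wehenkel [4] and Hauser and Bühlmann [9] construct it incrementally, by undirecting unprotected edges. The best bound known to us is $O(p+n)$ per GES operator, due to Schauer and Wienöbst [15]. All these methods are subject to the obstacle in Example 3.

We store orientations implicitly, in a forest of rooted junction trees. Ibarra [13] used clique trees to maintain undirected chordal graphs. Here the graph need not be chordal, and the task is to recover its compelled edges. Algorithm 2 and its logarithmic potential are modeled on the dynamic trees of Sleator and Tarjan [16, 17].

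A *bag forest* is a forest of rooted trees in which each *node* $t$ has a bag $B_t\subseteq V$. Within each tree, the nodes whose bags contain a given vertex must be connected. This is the *running intersection property*. For a nonroot node $t$ with parent $t^-$, put

$$S_t=B_t\cap B_{t^-},\qquad R_t=B_t\setminus S_t .$$

The node $t$ *introduces* the vertices of $R_t$. A tree *owns* the vertices introduced by its nodes. These are the vertices that occur in the tree but not in its root bag.

The forest *represents* $\mathcal D$ if every vertex $v$ is introduced by exactly one node $t(v)$, and

$$P(v)=S_{t(v)}\cup\{z\in R_{t(v)}:z<v\}.\tag{2.1}$$

Here $<$ is the fixed order on $\{1,\dots,p\}$. Initially each $v$ has its own tree, with root bag $P(v)$ and one other bag $F(v)$.

The *root path* of $v$ is the path $t_0,t_1,\dots,t_r=t(v)$ starting at the root. On this path we abbreviate $S_{t_i}$ to $S_i$.

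> **Algorithm 1: Detach($v$).**
>
> 1. On the root path of $v$, find the largest $j\ge1$ with $S_j\subseteq B_{t_0}$.
> 2. Cut $t_j$ from $t_{j-1}$ and attach it to a new root with bag $S_j$.
> 3. Return $\min R_{t_j}$.

> **Algorithm 2: Access($v$).** *Output:* $\Pi_v$.
>
> 1. Set $u:=\text{Detach}(v)$.
> 2. While $P(u)$ has a head $w$:
>    - (a) set $u':=\text{Detach}(w)$;
>    - (b) for each $z\in P(u')$, call Detach($z$) if $z$ and $u$ are currently owned by the same tree;
>    - (c) delete the root of the tree owning $u$, and make $t(u)$ a child of $t(w)$;
>    - (d) set $u:=u'$.
> 3. On the root path of $v$, define $c_1=1$. Put $c_{i+1}=c_i$ if $S_{c_i}\subseteq S_{i+1}$, and $c_{i+1}=i+1$ otherwise. Compute $c=c_r$ and return $S_c$.

> **Algorithm 3: Lift($y,Q$).** *Input:* a clique $Q\subseteq N_y$. *Effect:* $\mathcal D$ is replaced by an equivalent DAG with $P(y)=\Pi_y\cup Q$.
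>
> 1. Let $w$ be the head of $Q\cup\{y\}$, and set $K:=\text{Access}(w)$. Keep the path and the index $c$ from step 3 of that call.
> 2. Attach to $t_r$ a new node with bag $K\cup Q\cup\{y\}$. Attach to this node a new node $q$ with bag $K\cup Q$.
> 3. Replace the tree edge $t_{c-1}t_c$ by $t_{c-1}q$, keeping the root $t_0$.

> **Algorithm 4: Replace($y,A$).** *Input:* a new parent set $A$ for $y$ that creates no cycle. *Effect:* $P(y):=A$.
>
> 1. Call Access($y$). If $A$ has a head $h$, call Access($h$).
> 2. Cut $t(y)$ from its parent. Attach to that parent a new leaf $t'$ with bag $P(y)$, and attach $t(y)$ to a new root with bag $F(y)$.
> 3. Create a tree with root bag $A$ and one other bag $A\cup\{y\}$.

A move $(x,y,Q)$ is carried out by Lift($y,Q$), followed by the call of Replace that adds $x$ to $P(y)$ or removes it. The root paths are never traversed node by node; Lemma 10 gives the implementation.

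A *query* asks for the list $\Pi_v$, or for the presence and orientation of an edge, in the current completed PDAG. An *operation* is a query, a move, or a valid operator of one of the six types. DeleteU and DeleteD are given with the clique named in Lemma 2. The other four types need only their vertices.

**Theorem 2** (Correctness and cost of Algorithms 1–4). *Start from any completed PDAG on $p$ vertices. Let $k\ge2$ bound the in-degrees of the DAGs in all classes visited.*

*(i) The algorithms process any online sequence of operations correctly.*

*(ii) They process $T$ operations in deterministic time $O((p+T)\,k\log^3p)$, including initialization, and in space $O(pk\log p)$.*

*(iii) For $2\le k<p$, every data structure for these operations needs amortized time $\Omega(k+\log p)$ per operation.*

The bound in (ii) does not depend on out-degrees, on the sizes of chain components, or on the number of edges whose orientation changes. For bounded in-degree it replaces time of order $p$ by $O(\log^3p)$. For dense graphs it replaces order $p^2$ by $O(p\log^3p)$.

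The inverse of a move is again a move, with clique $P(y)\setminus\Pi_y$ in the new graph. We can therefore apply an operator, query any edge of its resulting completed PDAG, and undo it, within the same amortized bound. This extends the conclusion of [11] to all edges, all six types of operators, all GES operators and arbitrary sequences of them.

As in [11], both theorems take validity as a hypothesis. They do not accelerate the path conditions of Lemma 2, so we do not claim polylogarithmic time for an entire step of the Markov chain. If the clique of a DeleteU or DeleteD operator is not supplied, it can be found with one further query for each vertex adjacent to both $x$ and $y$.

## 3. Proofs

We prove Lemma 3, Theorem 1 and Theorem 2 in turn. The symbols $\mathcal D'$, $P'$, $F'$ and $\Pi'$ refer to the graph after a change.

### 3.1. Proof of Lemma 3 stated in Section 1

Consider two equivalent DAGs with the same $P(y)$. A shortest directed path from $y$ to a given vertex in the first DAG has no chord and no v-structure. Its first edge also leaves $y$ in the second DAG, so the whole path is directed there. Thus $y$ has the same descendants in both, and the same insertions are acyclic.

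After a move, the v-structures centered at $y$ are determined by $P'(y)$ and the skeleton. Elsewhere, an insertion only destroys the v-structures $x\to u\leftarrow y$. A deletion only creates such v-structures, one for each $u\notin P(y)$ adjacent to both $x$ and $y$. This proves the first assertion.

We need the following observation.

> (∗) If $\Pi_x=\Pi_y$, every directed path from $y$ to $x$ in $\mathcal D$ is undirected in $\mathcal C$.

Otherwise the last edge of the path that is directed in $\mathcal C$ would have its tail in $\Pi_x=\Pi_y$, which gives a cycle.

**The first four rows.** For nonadjacent $x$ and $y$, the set $N_{xy}$ is a clique by chordality. A directed path from $y$ avoids $Q\subseteq P(y)$. Hence the two insertions are acyclic, by Lemma 2 and (∗).

Each vertex of $Q\setminus\{x\}$ is adjacent to $x$ and to all other vertices of $P(y)$. For InsertU and DeleteU, $x$ is also adjacent to all of $\Pi_y$. So the v-structures centered at $y$ agree with those of the modified graph.

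For the two deletions, let $u\notin P(y)$ be adjacent to $x$ and $y$. The edge $y-u$ would put $u$ in $Q$, so $y\to u$ occurs in $\mathcal C$. Then $x\to u$ occurs too, since there is no partially directed cycle. Thus the remaining v-structures also agree with those of the modified graph.

**MakeV.** Put $K=\Pi_z$ and $M=N_{xy}\setminus\{z\}$. Choose $\mathcal D$ with $P(z)=K\cup M$ and $P(y)=K\cup M\cup\{z\}$. Delete $z\to y$ to get $\mathcal D_1$.

By (∗) and validity, $x$ is not a descendant of $y$. Neither is any vertex of $M\cup\{z\}$. By Lemma 1, all these vertices keep their compelled parent set $K$. Hence some $\mathcal D_2$ equivalent to $\mathcal D_1$ has $P(z)=K\cup M\cup\{x\}$.

Suppose $\mathcal D_2$ has a directed path from $z$ to $y$. A shortest one has at least two edges, has no chord or v-structure, and avoids $K\cup M$. In $\mathcal D_1$ both of its end edges point into its interior, which forces a v-structure. This contradicts equivalence, so $y\to z$ can be inserted.

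The deletion destroyed no v-structure. The insertion destroys exactly those that the deletion created, and it creates only $x\to z\leftarrow y$.

**RemoveV.** Choose $\mathcal D$ with $P(y)=\Pi_y\cup N_{xy}$ and $P(z)=\Pi_z=P(y)\cup\{x,y\}$. A directed path from $y$ to $z$, other than the edge $y\to z$, would pass through $x$. This is excluded by (∗) and the path condition. So $y\to z$ can be reversed, and the reversal consists of the two listed moves. It destroys $x\to z\leftarrow y$ and changes no other v-structure. The same is true of the modified graph. ∎

### 3.2. Proof of Theorem 1 stated in Subsection 2.2

After a move at $y$, no vertex of $P'(y)$ is a descendant of $y$. Lemma 1 therefore gives

$$\Pi'_y=\kappa(P'(y)),\tag{3.1}$$

where $\kappa$ is evaluated before the move. We need one further lemma, which holds for every GES insertion.

**Lemma 4.** *Let a move insert $x\to y$, and put $A=P'(y)$. Some common child of $x$ and $y$ in $\mathcal C$ is an undirected neighbor of $y$ in $\mathcal C'$ if and only if some vertex $u$ satisfies*
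$$\kappa(A)\cup\{x,y\}\subseteq\Pi_u\subseteq A\cup\{y\}.$$

*Proof.* Since $x$ and $y$ are nonadjacent, they have the same common children in $\mathcal C$ and in $\mathcal D$.

**(If)** Replace $u$ by the first vertex of its chain component, so that $P(u)=\Pi_u$. Then $u$ is a common child. In $\mathcal D'$, the vertex $y$ is the head of $P(u)$, and $\Pi'_y\subseteq P(u)$ by (3.1). Lemma 1 gives $\Pi'_u=\Pi'_y$, so $y-u$ occurs in $\mathcal C'$.

**(Only if)** Among the common children that become undirected neighbors of $y$, let $u$ be first in a topological order of $\mathcal D'$. We have $\Pi'_u=\Pi'_y\ne P(u)$. By Lemma 1, $P(u)$ has a head $h$ in $\mathcal D'$ with $\Pi'_h=\Pi'_y$.

Since $y\notin F'(x)$, we have $h\ne x$. If $h\ne y$, then $h$ is an earlier common child with $y-h$ in $\mathcal C'$. Hence $h=y$, and
$$\kappa(A)\cup\{x,y\}\subseteq P(u)\subseteq A\cup\{y\}.$$

A head of $P(u)$ in $\mathcal D$ would also be its head in $\mathcal D'$, and so would equal $y$. But $x\notin F(y)$. Thus $P(u)$ has no head in $\mathcal D$, and $\Pi_u=P(u)$. ∎

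We now take the four statements in order. An edge of $\mathcal D'$ either occurs in $\mathcal C'$ or is undirected there.

**Proof of (i) of Theorem 1.** By validity $x-y$ occurs in $\mathcal C'$, so $\Pi'_y=\Pi'_x=\Pi_x$. For a common child $u$, the edges $x\to u$ and $y\to u$ therefore become undirected together. Apply Lemma 4 with $A=\Pi_x\cup N_{xy}\cup\{x\}$ and $\kappa(A)=\Pi_x$. ∎

**Proof of (ii) of Theorem 1.** By validity, $x\in\Pi'_y=\kappa(A)$. Apply Lemma 4. ∎

**Proof of (iii) of Theorem 1.** By (3.1), $\Pi'_y=\kappa(A\cup N_y)$. If $N_y\ne\emptyset$, its last vertex $h$ is the head of $A\cup N_y$. Since $x\in\Pi_h$ and $x\notin A\cup N_y$, we get $\Pi'_y=A\cup N_y$. If $N_y=\emptyset$, we get $\Pi'_y=\kappa(A)$. ∎

**Proof of (iv) of Theorem 1.** Fix one DAG of the class and a topological order. Let $a(u)$ be the last vertex of $\Pi_u$. Let $b(u)$ be the last vertex of $\Pi_u\setminus\{a(u)\}$ that is nonadjacent to $a(u)$. Either may be undefined. We show that these two vertices locate every violation.

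Suppose $u$ satisfies the inclusions in (i). The vertex $a(u)$ is not in $\Pi_x$, because $x$ comes later. It is not in $N_{xy}$, because it would then be the center of a v-structure with $x$ and $y$. All vertices of $\Pi_u\setminus\{x,y\}$ are adjacent to both $x$ and $y$. Hence $\{a(u),b(u)\}=\{x,y\}$.

Suppose $u$ satisfies the inclusions in (ii). A vertex of $\Pi_y$ precedes $y$ and is adjacent to $y$. A vertex of $\Omega_{x,y}$ precedes $x$ and is adjacent to both $x$ and $y$. Again $\{a(u),b(u)\}=\{x,y\}$.

Suppose that $N_y=\emptyset$ and $\kappa(A)\ne A$ in (iii), and that $x\ne a(y)$. Then $h=a(y)$ is the head of $A$, and $\Pi_h\subseteq A$. If $x$ were adjacent to $h$, then $h$ would be the head of $P(y)=\Pi_y$. Lemma 1 would give $\Pi_y=\Pi_h$, which is impossible. Hence $x=b(y)$.

Each vertex thus accounts for at most two violating deletions. Its pair $\{a(u),b(u)\}$ admits either at most one valid InsertU or at most two valid InsertD operators. This gives the bound $4p$.

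The vertices $a(u)$ and $b(u)$ are found in time $O(1+|\Pi_u|)$. The same time suffices to test the inclusions in (i) for this pair: we check the upper inclusion element by element, and the lower one by counting. Likewise $\kappa(A)$ takes time $O(1+|A|)$, which handles the two candidates in (iii). We store all the violations found.

For (ii), we first determine when $\kappa(A)\ne A$. If $a(y)$ is the head of $\Pi_y$ and $\Pi_{a(y)}\setminus\Pi_y$ is a single vertex, call that vertex $e(y)$. It is found in time $O(1+|\Pi_y|)$, since it can exist only if $|\Pi_{a(y)}|\le|\Pi_y|+1$.

Let InsertD $x\to y$ be valid, and suppose $\kappa(A)=\Pi_h$ for a head $h$ of $A$. Then $x\in\Pi_h$, so $h\notin\Omega_{x,y}\cup\{x\}$, and hence $h=a(y)$. A vertex $w\in\Omega_{x,y}$ would give the cycle $h\to w\to x\to h$. Therefore $\Omega_{x,y}=\emptyset$ and $x=e(y)$. Conversely, if $x=e(y)$, the same cycle shows that $\Omega_{x,y}=\emptyset$, and then $\kappa(A)=\Pi_{a(y)}$.

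For each $u$ and each ordering $(x,y)$ of $\{a(u),b(u)\}$, we now spend time $O(|\Pi_u|)$ as follows.

- If $x=e(y)$, test $\Pi_{a(y)}\cup\{y\}\subseteq\Pi_u\subseteq\Pi_y\cup\{x,y\}$. Store a violation if it holds.
- Otherwise, test $\Pi_u\subseteq\Pi_y\cup\Omega_{x,y}\cup\{x,y\}$ element by element. Store for $(x,y)$ the largest $|\Pi_u|$ that passes.

In the second case $\kappa(A)=A$ for a valid operator. So **id**₃ fails exactly when the stored number equals $|\Pi_y|+|\Omega_{x,y}|+2$. The preprocessing takes time $O(p+n)$, and every test is a table lookup. ∎

### 3.3. Proof of Theorem 2 stated in Subsection 2.3

Let $f(v)$ be the head of $P(v)$, when it exists. We use four further terms.

- A node *carries* a set $A$ if its bag contains $A$ and its tree owns at least one vertex of $A$.
- A *cell* is a connected component of the skeleton induced on the vertices owned by one tree.
- A *leader* is a vertex none of whose parents is owned by the same tree as itself.
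- A leader $u$ is *pending* if $f(u)$ exists.

Lemmas 5–8 establish correctness, Lemma 9 counts the steps, and Lemma 10 implements them.

**Lemma 5.**

*(a) A set has a head if and only if some node carries it. The head is then introduced at that node or at an ancestor of it. In particular, two owned vertices in one bag are adjacent.*

*(b) Each cell has exactly one leader. It is reached from any vertex of the cell by iterating $f$ inside the cell.*

*Proof.* (a) If $h$ is the head of $A$, then $t(h)$ carries $A$. Conversely, let $t$ carry $A$. The owned vertices of $A$ are introduced on the path from the root to $t$. Let $h$ be the last of them, ordering first by depth and then by label. Running intersection gives $A\subseteq B_{t(h)}$, and (2.1) gives $A\subseteq F(h)$.

(b) If $v$ is not a leader, then $t(v)$ carries $P(v)$. So $f(v)$ exists and lies in the cell of $v$. Iterating $f$ therefore reaches a first leader.

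Let $z\to v$ be an edge within a cell. Either $z=f(v)$ or $z\to f(v)$. By induction, the iteration from $v$ passes through $z$ and meets no leader before $z$. Hence adjacent vertices of a cell reach the same first leader. ∎

**Lemma 6.** *Detach($v$) returns the leader $u$ of the cell of $v$. It preserves $\mathcal D$, the cells, and the sets carried by each node. Afterwards the tree owning $v$ has root bag $P(u)$, and $t(u)$ is the only child of the root.*

*Proof.* The index $1$ satisfies the condition in step 1, so $j$ exists. The set $R_{t_j}$ is nonempty. This is clear if $j=r$; otherwise emptiness would give $S_{j+1}\subseteq S_j$, contrary to the choice of $j$.

The vertex $u=\min R_{t_j}$ has $P(u)=S_j\subseteq B_{t_0}$, so it is a leader. Consecutive bags from $t_j$ to $t_r$ share an owned vertex. By Lemma 5(a), $u$ and $v$ lie in one cell.

The cut changes no set $S_t$ or $R_t$. Since $S_j$ contains no owned vertex, each owned vertex occurs on only one side of the cut and remains owned on that side. The other assertions follow. ∎

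**Lemma 7.** *Access($v$) preserves $\mathcal D$ and returns $\Pi_v$. It creates no leader, and no node stops carrying a set. Each execution of step 2(c) makes $u$ cease to be a leader. At the end, none of $v,f(v),f^2(v),\dots$ is a pending leader.*

*Proof.* We maintain the following invariant: $u$ is the leader of the cell of $v$, its tree has root bag $P(u)$, and $t(u)$ is the only child of the root. It holds after step 1 by Lemma 6.

Consider one iteration. Since $w$ lies in the root bag $P(u)$, it is owned by another tree. After step 2(a), that tree has root bag $P(u')$.

By Lemma 5(b), every $z\in P(u')$ is a proper ancestor of $u$ in $\mathcal D$, and so lies outside the cell of $u$. A call in step 2(b) therefore cuts strictly below $t(u)$. It removes $z$ from the tree of $u$ and leaves the cell of $u$ in place.

After step 2(b), every vertex that occurs in both trees belongs to $P(u)$. This set is contained in both $B_{t(u)}$ and $B_{t(w)}$. Hence step 2(c) preserves running intersection and all the sets $S_t$ and $R_t$.

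That step unites the owned sets of the two trees, and the deleted root carried nothing. So it creates no leader and destroys no instance of carrying. It joins the cells of $u$ and $w$, and $u'$ remains a leader. The invariant is restored. The loop terminates because $u$ moves to a proper ancestor each time.

At termination $S_1=P(u)$ has no head, and each of $S_2,\dots,S_r$ contains an owned vertex. Put $K_i=S_{c_i}$. We prove by induction that

$$\kappa(S_i)=K_i,\qquad \Pi_z=K_i\ \text{ for all }z\in R_{t_i}.$$

The second equality follows from the first by Lemma 1. Indeed, the smallest vertex of $R_{t_i}$ has parent set $S_i$, and each later one has parent set $F(z)$, where $z$ is its predecessor. The first equality holds for $i=1$.

For the induction step, $t_i$ carries $S_{i+1}$. So $S_{i+1}$ has a head $h\in R_{t_j}$ with $j\le i$, and $\Pi_h=K_j$. If $c_j=c_i$, then $\kappa(S_{i+1})=K_{i+1}$ by the definitions.

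Otherwise $j<c_i\le i$. Some vertex of $K_j$ is then missing from one of $S_{j+1},\dots,S_i$. By running intersection it is also missing from $S_{i+1}$, so $\kappa(S_{i+1})=S_{i+1}$. Moreover,

$$S_{i+1}\subseteq B_{t_j}\cap B_{t_{i+1}}\subseteq S_{c_i}=K_i .$$

Both alternatives in the definition of $c_{i+1}$ therefore give $K_{i+1}=S_{i+1}$. This completes the induction, and $\Pi_v=K_r=S_c$. ∎

**Lemma 8.** *Lift and Replace have the stated effects.*

*Proof.* In Lift we have $K=\Pi_w=\Pi_y$, and both new bags are contained in $F(w)\subseteq B_{t_r}$. The vertices that occur on both sides of $t_{c-1}t_c$ are exactly those of $K$. They lie in both end bags of the new edge. Hence running intersection and ownership are preserved, and (2.1) gives $P'(y)=K\cup Q$.

Let $U=R_{t_c}\cup\dots\cup R_{t_r}$. All old nodes other than $t_c,\dots,t_r$ keep their parents, so only vertices of $U$ change their parent sets. Each bag of $t_c,\dots,t_r$ contains $K$.

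Both before and after the change, two vertices of $U$ are adjacent exactly when they share one of these bags. Also, each vertex of $U$ has as parents the set $K$ together with a clique in $U$. Thus the skeleton is unchanged. The v-structures centered in $U$ come from the nonadjacent pairs in $K$, so they are unchanged too.

There is no new cycle inside $U$, because edges there follow the order of introduction. Any other new cycle would contain a path of unchanged edges from $U$ to $K$. This is impossible, since every vertex of $K$ was a parent of every vertex of $U$. The new graph is therefore an equivalent DAG.

For Replace, imagine first subdividing the edge above $t(y)$ by two nodes with bags $P(y)$ and $F(y)$. By (2.1) this preserves $\mathcal D$, and the second node introduces only $y$. Step 2 amounts to cutting the edge between these two nodes. This removes the introduction of $y$ and preserves every other parent set. Step 3 introduces $y$ with parent set $A$. ∎

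The next lemma is the main estimate. A single call of Replace can create many pending leaders. We show that later calls meet only logarithmically many of them on average.

**Lemma 9.** *Starting from the initial forest, $T$ calls of Access, Lift and Replace make $O((p+T)\log p)$ iterations of step 2 of Algorithm 2 and calls of Detach in total.*

*Proof.* Arrange the cells in a forest: if the leader $u$ of a cell is pending, the parent of that cell is the cell of $f(u)$. For a leader $u$, let

$$s(u)=\#\{v: f^i(v)=u\text{ for some }i\ge0\}.$$

By Lemma 5(b), this is the total size of the cells in the subtree rooted at the cell of $u$.

For the analysis only, assign to each pending leader $u$ an *anchor*, which is a node carrying $P(u)$. Put

$$\ell(t)=\sum_{u\text{ anchored at }t}s(u),\qquad \Phi=\sum_t\log_2(1+\ell(t)).$$

Suppose $\ell(t)>0$. The owned vertices of $B_t$ lie in one cell, with leader $u'$ say. The leaders anchored at $t$ belong to distinct children of this cell. Hence

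$$1+\ell(t)\le s(u')\le p.\tag{3.2}$$

Initially $\Phi\le p\log_2p$, and $\Phi$ is always nonnegative. We consider the three procedures separately.

*Access.* The DAG does not change, so neither do the numbers $s(u)$. By Lemma 7 we can keep the anchors of all surviving pending leaders, and no $\ell(t)$ increases.

An iteration removes $u$ from its anchor $t$. The leader $u'$ in (3.2) is the one found in step 2(a). If $s(u')\le2s(u)$, then $1+\ell(t)$ is at least halved, so $\Phi$ drops by at least one. The value $s(u)$ increases from each iteration to the next, so at most $\log_2p$ iterations have $s(u')>2s(u)$. Thus the number of iterations in one call is at most $\log_2p$ plus the decrease of $\Phi$.

*Steps 2 and 3 of Lift.* The skeleton and ownership do not change, so neither do the cells. Old nodes carry the same sets as before, and the new nodes carry only sets carried by $t_r$.

The set $U$ in the proof of Lemma 8 lies in the cell of $w$. Before the change, the leader of this cell has parent set $B_{t_0}$, which no node carries. The same holds afterwards. If $c>1$, the leader is untouched. If $c=1$, the first vertex introduced on the reversed path has parent set $K=B_{t_0}$.

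Every other leader keeps its parent set. By Lemma 5(a), the pending leaders and the forest of cells are unchanged. We keep all anchors, and $\Phi$ is unchanged.

*Steps 2 and 3 of Replace.* Let $f$ and $f'$ refer to the states before and after these steps. Only $F(y)$ changes. Consequently,

$$v\ne y\ \text{ and }\ f'(v)=z\ne y\quad\Longrightarrow\quad f(v)=z.\tag{3.3}$$

We first show that $s(u)$ does not increase for a leader $u$ that is pending both before and after. By step 1 and Lemma 7, $u\ne y$, and $u$ does not lie on the $f$-chain starting at $h$, if $h$ exists. An $f'$-chain that passes through $y$ either stops there or continues along that chain, by (3.3). So an $f'$-chain ending at $u$ avoids $y$. By (3.3) it is also an $f$-chain, which proves the claim.

Call the two trees produced in step 2 the upper tree and the lower tree; the upper one contains $t'$. Assign an anchor to each leader $u$ that is now pending, using the first applicable rule.

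1. If $u=y$, use $t(h)$.
2. If $f'(u)=y$, use the new node with bag $A\cup\{y\}$.
3. If $u$ was pending and its anchor still carries $P(u)$, keep that anchor.
4. Otherwise use $t'$.

Only the last rule needs justification. In that case either $u$ has just become a leader, or its anchor has just stopped carrying $P(u)$. Both events can occur only in the lower tree, and both imply that $P(u)$ is contained in its root bag $F(y)$. In both cases $f(u)$ was owned by the tree that was cut.

By (3.3), $f(u)\ne y$. So $y\notin P(u)$, since otherwise $y$ would be the head of $P(u)$. Hence $P(u)\subseteq P(y)=B_{t'}$, and $f(u)$ is now owned by the upper tree. Thus $t'$ carries $P(u)$.

It follows that $\ell$ increases at no more than three nodes. By (3.2), $\Phi$ increases by at most $3\log_2p$.

Summing over all calls bounds the number of iterations by $O((p+T)\log p)$. Outside step 2(b), there is one call of Detach per Access and one per iteration.

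Finally, consider the number of trees that own a vertex. It starts at $p$ and never exceeds $p$. It decreases only in step 2(c), by one each time, and each call in step 2(b) increases it by one. So there are no more calls in step 2(b) than iterations. ∎

For the implementation we use top trees, due to Alstrup, Holm, de Lichtenberg and Thorup [2, Theorems 1, 2, 7, 15 and Lemma 5]. They maintain a forest on $m$ nodes in time $O(\log m)$ per link or cut. In the same time they report connectivity, distance, the $i$th node of a path, the minimum edge weight on a path, and the nearest marked node.

Their Theorem 1 also applies to path summaries. If the summary of a single edge can be formed in time $\tau$, and two summaries can be concatenated in time $\tau$, then a link, a cut or the retrieval of a path summary takes time $O(\tau\log m)$.

**Lemma 10.** *Suppose there are $p^{O(1)}$ nodes and every bag has at most $k+1$ vertices. Whether $z\in P(v)$ can be tested in time $O(\log^2p)$. Each of the following takes time $O(k\log^2p)$: a link or cut, reading $P(v)$, finding the head of a set of at most $k+1$ vertices or reporting that there is none, step 1 of Algorithm 1, and step 3 of Algorithm 2.*

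*Proof.* Store each bag as a sorted array. Keep the forest in top trees, with the roots marked. The *separator* of a tree edge is the intersection of its end bags, and the weight of the edge is the size of its separator.

For each vertex $v$, keep a pointer to some node containing $v$ in the tree that owns $v$. Only Replace affects these pointers. There we reset the pointer of $y$, and point to $t'$ the vertices of $P(y)$ owned by the upper tree.

*Parents and heads.* Binary search on the path from the root to the pointer of $v$ finds $t(v)$ in time $O(\log^2p)$. Equation (2.1) then gives $P(v)$ and the membership test.

To find a head, scan the set while keeping one candidate $h$. If the next vertex $z$ is in $P(h)$, then $z$ cannot be the head. Otherwise $h$ cannot be the head, and $z$ replaces it. Finally verify the surviving candidate. This uses $O(k)$ membership tests.

*Step 1 of Algorithm 1.* For $z\in B_{t_0}$, the indices $i$ with $z\in S_i$ form an initial interval, which binary search finds. These intervals divide the path into $O(k)$ ranges on which $g=|S_i\cap B_{t_0}|$ is constant. In such a range $|S_i|\ge g$, with equality exactly when $S_i\subseteq B_{t_0}$. Binary search with path minimum queries finds the last index of equality.

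*Step 3 of Algorithm 2.* Keep a second copy of the forest in top trees, storing the following summary for both directions of a path. Let the path have separators $S_1,\dots,S_r$. Each vertex occurs in an interval of them. Define:

- $\delta(z)$, the least index $i$ with $z\notin S_i$, or $\infty$ if there is none;
- $\beta(z)$, for $z\in S_r$, the least index $i$ with $z\in S_i$;
- $\operatorname{next}(i)$, the least $j>i$ with $S_i\not\subseteq S_j$, if there is one;
- $\operatorname{last}(i)$, the final term of $i,\operatorname{next}(i),\operatorname{next}^2(i),\dots$.

The required index $c$ is $\operatorname{last}(1)$. The summary consists of $r$, the set $S_1$ with its values $\delta$, the set $S_r$ with its values $\beta$, and the values of $\operatorname{last}$ at $1$ and at all finite values of $\delta$. Since $\delta=1$ outside $S_1$, the summary has size $O(k)$.

Concatenate a path $L$ of length $r$ with a path $R$. The new $\delta(z)$ is $\delta_L(z)$ if that is finite, and $r+\delta_R(z)$ otherwise. The new $\beta(z)$ is $\beta_L(z)$ if $\beta_R(z)=1$ and $z\in S_r$, and $r+\beta_R(z)$ otherwise.

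For a stored index $i$ of $L$, put $j=\operatorname{last}_L(i)$. Then $S_j\subseteq S_r$, so

$$S_j=\{z\in S_r:\beta_L(z)\le j\}.$$

Let $d$ be the minimum of $\delta_R$ on this set, with $\min\emptyset=\infty$. The new value of $\operatorname{last}(i)$ is $j$ if $d=\infty$, and $r+\operatorname{last}_R(d)$ otherwise. Every other required index has the form $r+d$ with $d$ stored in $R$, and its value is $r+\operatorname{last}_R(d)$.

Sorting $S_r$ by $\beta_L$ and taking prefix minima gives all these values in time $O(k\log p)$. Links, cuts and summary queries therefore take time $O(k\log^2p)$. ∎

**Proof of (i) of Theorem 2.** Lemma 7 answers the queries for $\Pi_v$. An edge query on $u,v$ is answered from $P(u)$, $P(v)$, $\Pi_u$ and $\Pi_v$. Lemmas 3 and 8 carry out all moves and operators, once their cliques are known.

For InsertU, MakeV and RemoveV, the vertices $x$ and $y$ are nonadjacent and $\Pi_x=\Pi_y$. A common undirected neighbor cannot be a common child in $\mathcal D$. Hence $N_{xy}$ consists of the vertices of $(P(x)\cup P(y))\setminus\Pi_x$ that are adjacent to both $x$ and $y$.

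For a valid InsertD, there is no path $y\to z\to x$ in $\mathcal C$. Hence $\Omega_{x,y}$ consists of the vertices of $\Pi_x\setminus\Pi_y$ that are adjacent to $y$. In each case the clique is found with two calls of Access and $O(k)$ membership tests. ∎

**Proof of (ii) of Theorem 2.** Every new bag is contained in an old bag, or in $A\cup\{y\}$ with $|A|\le k$. So all bags have at most $k+1$ vertices.

Divide the operations into phases of length $p$. At the start of each phase, read all parent sets and build the initial forest for the current DAG. This takes time $O(pk\log^2p)$. The first DAG is obtained in time $O(p+n)=O(pk)$.

Each operation makes $O(1)$ calls of Access, Lift and Replace. By Lemma 9, a phase has $O(p\log p)$ iterations and calls of Detach, so it creates $O(p\log p)$ nodes. This gives the space bound and the hypothesis of Lemma 10.

The ownership tests in step 2(b) cost $O(k\log p)$ per iteration. By Lemma 10, a whole phase costs $O(pk\log^3p)$. There are at most $1+T/p$ phases. ∎

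**Proof of (iii) of Theorem 2.** If $v$ has $k$ pairwise nonadjacent parents, merely listing $\Pi_v$ takes time $\Omega(k)$.

Pătraşcu and Demaine [14, Theorem 2.4] proved that dynamic connectivity on $m$ vertices needs amortized time $\Omega(\log m)$, even when the graph is always a disjoint union of paths. Represent such a graph by the undirected part of a completed PDAG. Its updates are valid InsertU and DeleteU operators. Add a separate v-structure $x_1\to x\leftarrow x_2$ and an isolated vertex $z$.

To test whether $a$ and $b$ are connected, apply InsertU $b-z$ and then InsertD $x\to a$. Both are valid. The second directs precisely the tree containing $a$, away from $a$. So $a$ and $b$ are connected if and only if $\Pi_z\ne\emptyset$. The valid operators DeleteD $x\to a$ and DeleteU $b-z$ restore the graph.

All in-degrees are at most two, and the cliques supplied with the deletions are empty. Each connectivity operation uses $O(1)$ of our operations, which gives the bound $\Omega(\log p)$. ∎
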